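\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Emax}{E_{\max}}
\newcommand{\Dopt}{D^{\mathrm{opt}}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Online Peer Offloading with Logarithmically Larger Energy Deficits: Bounding Regret by the Local Slope of the Clairvoyant Delay--Deficit Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small-cell base stations (SBSs) that share computation workload must trade delay against their energy budgets. The OPEN algorithm of Chen, Zhou and Xu comes within $O(1/V)$ of the optimal long-run delay with mean energy deficit $O(V)$, provided that traffic is i.i.d.\ and the budgets have slack. This paper drops both conditions. Let $\Dopt_T(R)$ be the least average delay over $T$ slots of a clairvoyant schedule whose deficits never exceed $R$. Consider $N$ SBSs whose server and link delay costs are convex with bounded slope. Given $R\ge1$, $\delta\in(0,1]$ and $V\ge1$, our online algorithm has average delay at most
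\[
\Dopt_T(R)+\delta\,[\Dopt_T(R)-\Dopt_T(B)]+1/V
\]
on every input sequence and at every horizon for which $\Dopt_T(R)$ is finite. Its deficits are at most $Q=O(NR\delta^{-1}\log(NV))$, and $B=O(N^3R\delta^{-2}\log(NV))$. The error thus depends only on how far the clairvoyant curve falls between $R$ and a logarithmically larger allowance, and there is no transient term. When the oracle's own deficits obey a known bound, the tradeoff becomes $[O(1/V),O(\log V)]$, and the total regret over $m$ unknown traffic epochs is $O(m\log T)$. As $V\to\infty$, we prove that the order of $Q$ is optimal and that the order of $B$ is optimal up to a factor $N^2$.
\end{abstract}

\section{Introduction}
Small-cell base stations (SBSs) equipped with edge servers see workloads that are uneven in space and time. A busy SBS can cut its delay by passing tasks to its peers, but the peers then spend energy that their owners have rationed. Chen, Zhou and Xu \cite{open} formalized this peer offloading problem and proposed the online algorithm OPEN. Their main result \cite[Theorem 2]{open} bounds its long-run expected delay by that of an oracle plus $O(1/V)$, at the cost of a mean energy deficit $O(V/\epsilon)$. Here $V$ is a control parameter and $\epsilon>0$ is an assumed energy surplus.

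Strengthening this guarantee raises three difficulties. First, its proof compares OPEN with a stationary policy, which is justified for i.i.d.\ traffic but not for traffic that drifts. Second, the deficit bound is lost when the budgets are tight. Third, the bound asks for a deficit of order $V$ even when the oracle needs almost none. Learning the optimal energy prices reduces the deficit under stationary traffic, but under drifting traffic no single price vector is right.

We therefore measure an online algorithm against the whole curve $R\mapsto\Dopt_T(R)$, the least delay attainable on the realized input with deficits at most $R$. Throughout, delay costs are convex with bounded slope. Our contributions are the following.

1) We design HOPE (Hindsight-priced Online PEer offloading). On every input that admits a schedule with deficits at most $R$, its delay exceeds $\Dopt_T(R)$ by at most $1/V$ plus a $\delta$ fraction of $\Dopt_T(R)-\Dopt_T(B)$. Both its deficit bound $Q$ and the allowance $B$ are $O(R\log V)$ for fixed $N$ and $\delta$ (Theorem \ref{thm:main}). The result needs no statistics, energy surplus or strong convexity. It also covers arbitrary wired topologies, an extension left open in \cite{open}.

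2) Against an oracle whose deficits obey a known bound, we obtain an $[O(1/V),O(\log V)]$ tradeoff. If such an oracle is planned separately for $m$ epochs unknown to the algorithm, the total regret is $O(m\log T)$ (Corollary \ref{cor:epochs}). Under the stochastic assumptions of \cite{open}, HOPE with restarts nearly matches any policy whose deficits are bounded with high probability, using logarithmically larger deficits (Corollary \ref{cor:iid}).

3) In the single-LAN network of \cite{open}, we show that for large $V$ any such guarantee needs $Q=\Omega(NR\delta^{-1}\log V)$ and, if $B\ge Q$, also $B=\Omega(NR\delta^{-2}\log V)$ (Theorem \ref{thm:lower}).

Three limitations should be noted. We limit real-time delay by capping the load of each queue, whereas \cite{open} caps the total delay of each SBS. For i.i.d.\ traffic we do not claim better rates than algorithms designed for that case. Finally, HOPE computes its prices from the whole history, and we do not bound its running time.

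Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} sets up the model. Section \ref{sec:online} presents HOPE and its guarantees, Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}
\begin{table}[htb]
\centering
\caption{Guarantees for a fixed network and fixed $\delta$}\label{tab:compare}
\begin{tabular}{lllll}
\hline
Approach & Input & Benchmark & Excess delay & Deficit\\
\hline
OPEN \cite{open} & i.i.d., slack & long-run optimum & $O(1/V)$ & $O(V)$\\
\cite{neely07,huang11,lasdg} & i.i.d., slack, curvature & long-run optimum & $O(1/V)$ & $\sqrt V\,\mathrm{polylog}\,V$\\
\cite{universal} & arbitrary, per-slot slack & $R$-slot lookahead & $O(1/V)$ & $O(RV)$\\
HOPE & arbitrary, $\Dopt_T(R)<\infty$ & $\Dopt_T(R)$ & $\delta[\Dopt_T(R)-\Dopt_T(B)]+1/V$ & $O(R\log V)$\\
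\hline
\end{tabular}
\end{table}

OPEN is an instance of drift-plus-penalty control \cite{neelybook}. For stationary inputs, its linear backlog can be reduced to $\sqrt V\,\mathrm{polylog}\,V$ under curvature conditions, and to $\mathrm{polylog}\,V$ for polyhedral problems \cite{neely07,huang11,lasdg}. The idea of adding a learned price to a queue-based correction, which we use, comes from \cite{olac,lasdg}. There the learned price converges to a fixed Lagrange multiplier.

The closest results concern arbitrary inputs. Neely \cite{universal} compares drift-plus-penalty with lookahead policies that balance their budgets in every frame. Liang and Modiano \cite{liang} also study oracles with bounded peak backlog, which is our comparison class, and their bounds for it grow polynomially with the horizon. Their tracking algorithm has bounded regret when the oracle balances every window and the set of network states is finite, with a bound that grows with the number of states. These works allow more general action sets than ours. Section \ref{sec:lower} shows that a logarithmic deficit is impossible in that generality. More recent work on adversarial inputs competes with a class of fixed storage policies \cite{asgari}, or secures a constant fraction of the optimal reward \cite{chiefari}. Table \ref{tab:compare} collects the main comparisons.

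Several of our tools have a history. Exponential potentials for flow control appear in \cite{leighton,neely07}. Bounded queues at critical load are known for single-commodity adversarial routing without costs \cite{awerbuch,anshelevich}, and our deficit bound uses a cut invariant in the same spirit. Our price is built from Sellke's functional Steiner point for chasing convex functions \cite{sellke} (see also \cite{argue}), and Lemma \ref{lem:price} adapts his argument. Our lower bound repeatedly separates close pairs, as in the carpool problem \cite{ajtai}. To our knowledge, the pairwise Lyapunov function and the resulting local guarantee are new.

\section{System Model}\label{sec:model}
\subsection{Network and workload model}
There are $N\ge2$ SBSs, indexed by $\mathcal N=\{1,\dots,N\}$. In slot $t=0,1,\dots$, SBS $i$ receives tasks at rate $\phi_i^t$ and spends transmission energy $E_i^{\mathrm{tx},t}\ge0$. We choose the energy unit so that processing workload $\omega_i$ costs $\omega_i$; that is, $\kappa=1$ in \cite{open}. An SBS may spend at most $\Emax$ in one slot, and its budget per slot is $\bar E_i\in[0,\Emax]$. The data of a slot are observed before its decision is made, and are otherwise arbitrary.

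\subsection{SBS peer offloading}
The SBSs are nodes of a finite directed network with a sink. The only arcs incident to the sink are one processing arc from each SBS. A decision is a nonnegative flow $f$ that carries the supplies $\phi_i^t$ to the sink within finite arc capacities. The flow on the processing arc of SBS $i$ is $\omega_i$, and its capacity is at most $\Emax-E_i^{\mathrm{tx},t}$. The set $\mathcal F^t$ of feasible flows is assumed nonempty.

The system delay $D^t(f)\ge0$ is a constant plus a sum of convex Lipschitz functions of the individual arc flows. We assume a known $L>0$ that bounds the sum of the Lipschitz constants along every simple cycle of the underlying undirected graph. The network, its capacities and its costs may all change with $t$.

The model of \cite{open} has this form. Processing arc $i$ has the M/M/1 cost $\omega_i/(\mu_i-\omega_i)$. The LAN is one arc with flow $\lambda$ and cost $\tau\lambda/(1-\tau\lambda)$. Each SBS $i$ can send up to $\phi_i^t$ to the tail of this arc, and can receive from its head, at no further cost. The uplink delay is the constant. With load caps $\omega_i\le\bar\omega_i<\mu_i$ and $\lambda\le\bar\lambda<1/\tau$, which bound the expected sojourn time in each queue, we may take
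\[
L=2\max_i\frac{\mu_i}{(\mu_i-\bar\omega_i)^2}+\frac{\tau}{(1-\tau\bar\lambda)^2}.
\]

\subsection{Problem formulation}
The net energy use of SBS $i$ is $e_i^t(f)=E_i^{\mathrm{tx},t}+\omega_i-\bar E_i\in[-\Emax,\Emax]$. A \emph{schedule} is a sequence of flows $f^t\in\mathcal F^t$. Its energy deficits are
\[
q_i(0)=0,\qquad q_i(t+1)=\max\{q_i(t)+e_i^t(f^t),0\}.
\]
Equivalently, $q_i(t)=\max_{s\le t}\sum_{u=s}^{t-1}e_i^u(f^u)$. On a realized input, the oracle of \cite{open} solves
\[
\textbf{P1}\qquad \min\ \frac1T\sum_{t<T}D^t(f^t)\quad\text{s.t.}\quad\sum_{t<T}e_i^t(f^t)\le0,\quad i\in\mathcal N.
\]

\begin{definition}[Clairvoyant delay--deficit curve]
The peak deficit of a $T$-slot schedule is $\max_{i,\,t\le T}q_i(t)$. We write $\Dopt_T(R)$ for the least average delay of a schedule with peak deficit at most $R$, and set $\Dopt_T(R)=\infty$ if there is none.
\end{definition}

Delay and peak deficit are convex in the schedule, so this curve is convex and nonincreasing.

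\section{Online SBS Peer Offloading}\label{sec:online}
HOPE takes an allowance $R>0$, an accuracy $\delta\in(0,1]$ and a control parameter $V\ge1$. From them it computes
\begin{gather}
\zeta=\frac\delta8,\qquad W=\frac R\zeta,\qquad \eta=\frac{2}{\delta N\Emax V},\qquad \ell=\ln\Big(N+\frac{N^2(N+1)L}{\eta}\Big),\nonumber\\
A=4W\ell+2R,\qquad Q=4NA,\qquad \Lambda=N^2\Big(\frac{4Q}{\delta}+2\Emax\Big),\qquad B=Q+2\Lambda.\label{eq:param}
\end{gather}
In particular, $Q\le140NR\ell/\delta$ and $B\le N^2(9Q/\delta+4\Emax)$.

\subsection{A pairwise Lyapunov function}
An \emph{action} $a=(f,y)$ consists of a flow $f\in\mathcal F^t$ and a vector $y\in[0,\Emax]^N$ of budget that is written off unused. Put $D^t(a)=D^t(f)$ and $x^t(a)=e^t(f)+y$. We denote HOPE's action by $a^t$ and abbreviate $x^t=x^t(a^t)$. Its virtual queue is
\[
z(0)=0,\qquad z(t+1)=z(t)+x^t.
\]

Offloading responds to \emph{differences} of energy prices. We want each difference to change by only a small relative amount when the queue is perturbed by $R$. Let $n=2N$, and extend every price vector $\psi\in\mathbb R^N$ by $\psi_j=0$ at the \emph{reference indices} $j=N+1,\dots,n$. Define
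\[
\gamma(u)=\sgn(u)\ln\Big(1+\frac{|u|}{\eta}\Big),\qquad H(\psi)=W\sum_{1\le i<j\le n}\int_0^{\psi_i-\psi_j}\gamma(u)\,du.
\]
Our Lyapunov function is the conjugate $\Phi(z)=\max_\psi\{\psi\cdot z-H(\psi)\}$.

The function $H$ is $C^2$ and superlinear, and its Hessian is positive definite. Hence $\Phi$ is convex and $C^2$, with $\nabla\Phi=(\nabla H)^{-1}$ and $\Phi\ge\Phi(0)=0$. Explicitly, $\psi=\nabla\Phi(z)$ solves
\begin{equation}\label{eq:grad}
z_i=W\sum_{j=1}^n\gamma(\psi_i-\psi_j),\qquad i\in\mathcal N.
\end{equation}

\subsection{Hindsight prices}
The base price of energy measures how much delay extra energy would have saved so far. Let $\mathcal K=[-\Lambda,\Lambda]^N$ and $U_0\equiv0$. For $t\ge1$ and $v\in\mathbb R^N$, define
\begin{align}
U_t(v)=\max\ &\sum_{s<t}\big(D^s(a^s)-D^s(\tilde f^s)\big)\label{eq:U}\\
\text{s.t. }&\tilde f^s\in\mathcal F^s,\quad v^s\in\mathcal K,\quad e^s(\tilde f^s)\le x^s+v^{s+1}-v^s\quad(0\le s<t),\qquad v^t=v,\nonumber
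\end{align}
with value $-\infty$ if the program is infeasible. This is the largest saving available by revising the past within a tube around HOPE's own energy path, ending at offset $v$. The function $U_t$ is concave and nondecreasing. It is nonnegative on $\mathcal K$, because a constant offset permits HOPE's own flows. Set
\begin{equation}\label{eq:price}
\bar p(t)=\avg_{v\in\mathcal K}\nabla U_t(v)\ge0,\qquad p(t)=\Pi(\bar p(t)),
\end{equation}
where the average is uniform. The map $\Pi$ shortens long gaps. If $0=p_{(0)}\le p_{(1)}\le\dots\le p_{(N)}$ lists zero and the coordinates of $p$ in order, then $\Pi$ replaces $p_{(k)}$ by $\sum_{l=1}^k\min\{p_{(l)}-p_{(l-1)},L\}$. Thus $p(t)\in[0,NL]^N$.

\begin{algorithm}[htb]
\caption{HOPE}
\KwIn{$R$, $\delta$, $V$; virtual queue $z(0)=0$}
\For{$t=0,1,2,\dots$}{
Compute $p(t)$ from the past slots by \eqref{eq:U} and \eqref{eq:price}\;
Observe slot $t$ and choose an action $a^t$ that solves the convex program\\
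\qquad$\textbf{P2}\quad\min_a\ D^t(a)+p(t)\cdot x^t(a)+\Phi\big(z(t)+x^t(a)\big)$\;
Apply the flow of $a^t$ and set $z(t+1)=z(t)+x^t(a^t)$\;
}
\end{algorithm}

\subsection{Performance analysis of HOPE}
Let $\bar D_T=\frac1T\sum_{t<T}D^t(a^t)$ be the average delay of the online algorithm.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, consider any input sequence and any $T\ge1$ with $\Dopt_T(R)<\infty$. With $Q$ and $B$ as in \eqref{eq:param}, the energy deficits of HOPE satisfy
\begin{equation}\label{eq:deficit}
q_i(t)\le Q\qquad\text{for all }i\in\mathcal N\text{ and }t\le T,
\end{equation}
and its average delay satisfies
\begin{equation}\label{eq:delay}
\bar D_T\le\Dopt_T(R)+\delta\big[\Dopt_T(R)-\Dopt_T(B)\big]+\frac1V.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

By convexity of the curve, \eqref{eq:delay} implies
\[
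\bar D_T-\Dopt_T(R)\le\frac{\delta B}{R}\big[\Dopt_T(R)-\Dopt_T(2R)\big]+\frac1V.
\]
Up to $1/V$, the regret is therefore at most $O(\log V)$ times what the clairvoyant scheduler would gain by doubling its allowance. At the other extreme, take $\delta=1/V$, so that $\ell$ no longer depends on $V$. If delays are bounded, the excess delay is then $O(1/V)$ and the deficit is $O(RV)$. This recovers the rate of \cite{universal} without a slack condition.

We next compare HOPE with the oracle for \textbf{P1}.

\begin{corollary}\label{cor:epochs}
Split the first $T$ slots into $m$ intervals, which need not be known to the algorithm. Suppose that \textbf{P1}, posed on each interval separately, has an optimal solution with peak deficit at most $R/2$. Let $D^*$ be the average delay of the concatenated solutions. Then HOPE satisfies \eqref{eq:deficit} and
\[
\bar D_T\le D^*+\frac1V+\frac{\delta mN^2LB}{T}.
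\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

For $m=1$, fixed $R$ and $T\to\infty$, this is an $[O(1/V),O(\log V)]$ tradeoff. For $V=T$, $\delta=1$ and $R\ge1$, the total regret is $O(mR\log T)$ and the deficit is $O(R\log T)$.

Under i.i.d.\ traffic, a rare burst may eventually make every schedule exceed $R$. Restarts deal with this. Let $\Dopt_{\mathrm{sys}}$ be the infimum of the expected delay over stationary randomized policies with $\mathbb E\{e^t\}\le0$. This is the benchmark of \cite{open}; see \cite[Theorem 4.5]{neelybook}.

\begin{corollary}\label{cor:iid}
Suppose that the slots are i.i.d., that $D^t\le D^{\max}_{\mathrm{sys}}$, and that some stationary randomized policy has $\mathbb E\{e_i^t\}\le-\epsilon<0$ for all $i$. Let $K\ge BV$ be an integer and let $\Delta\ge0$. Suppose that some $K$-slot policy, possibly clairvoyant, has expected average delay at most $\Dopt_{\mathrm{sys}}+\Delta$ and has peak deficit at most $R$ with probability at least $1-1/K$. Then HOPE with the restarts of Appendix \ref{app:cor} satisfies
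\begin{align*}
\limsup_{T\to\infty}\mathbb E\{\bar D_T\}&\le\Dopt_{\mathrm{sys}}+(1+\delta)\Delta+O(1/V),\\
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathbb E\{q_i(t)\}&=O(Q+1).
\end{align*}
The constants depend only on $N$, $\Emax$, $D^{\max}_{\mathrm{sys}}$ and $\epsilon$.
\end{corollary}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

\section{Limits of Online Peer Offloading}\label{sec:lower}
Theorem \ref{thm:main} enlarges $R$ twice, once for the algorithm's deficit and once for the benchmark in the error term. Both enlargements are necessary, even if only the arrival rates and transmission energies vary.

\begin{theorem}\label{thm:lower}
Fix $N\ge2$, $R\ge2$ and $\delta\in(0,1]$. Consider the single-LAN network with $\mu_i=\tau=1$, $\bar\omega_i=\bar\lambda=1/2$, $\bar E_i=2$ and $\Emax=3$. Let $V$ be sufficiently large in terms of $N$, $R$ and $\delta$. Suppose that a deterministic online policy satisfies \eqref{eq:deficit} and \eqref{eq:delay} whenever $\Dopt_T(R)<\infty$, with $Q$ replaced by $Q'<\infty$ and $B$ by $B'\in[Q',\infty]$. Then
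\[
Q'\ge\frac{(N-1)R\ln V}{256\,\delta},\qquad B'\ge\frac{NR\ln V}{2560\,\delta^2}.
\]
The same holds if \eqref{eq:delay} is relaxed by a term that vanishes as $T\to\infty$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

For large $V$, the deficit bound of HOPE is thus optimal up to an absolute constant, and $B$ is optimal up to a factor $O(N^2)$.

\textbf{Remark:} The flow structure cannot be replaced by convexity alone. Take $N=3$, and let $X$ be the policy's cumulative net energy. In the plane $\{e:\sum_ie_i=0\}$, choose orthonormal vectors $u,u^\perp$ with $X=\|X\|_2u$. Offer any net energy $\alpha u+\beta u^\perp$ in the unit disc, at cost $|\alpha|$. Then pick $s=\pm1$ with $s\beta\le0$, and force net energy $-su^\perp$ at no cost in the next slot. A clairvoyant scheduler plays $su^\perp$, pays nothing and has peak deficit at most $2$. For the policy, $\|X\|_2^2$ grows by at least $1-2|\alpha|\,\|X\|_2$, while deficits at most $Q'$ imply $\|X\|_2\le\sqrt6\,Q'$. When this is repeated, the long-run cost per slot is at least $1/(4\sqrt6\,Q')$. So \eqref{eq:delay} would require $Q'\ge V/10$.

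\section{Conclusion}\label{sec:conclusion}
We have shown that, with convex delay costs of bounded slope, online peer offloading can follow the clairvoyant delay--deficit curve on any input for which the chosen allowance is feasible. The deficit grows by a logarithmic factor, which is necessary, and the regret is governed by the local slope of the curve. Two questions remain. The correct dependence of $B$ on the number of SBSs lies between $N$ and $N^3$. It would also be useful to obtain the same guarantee from a price update with constant work per slot.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Price vectors ($p$, $\psi$, $\pi$) vanish at the reference indices. We extend an energy vector $x\in\mathbb R^N$ by giving each reference index the value $-\frac1N\sum_{i\le N}x_i$. Its $n$ coordinates then sum to zero and are bounded in absolute value by $\|x\|_\infty$. Norms and inner products refer to the first $N$ coordinates. For $S\subseteq\{1,\dots,n\}$ we write $x[S]=\sum_{i\in S}x_i$.

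With this convention, \eqref{eq:grad} holds for all $i\le n$. Indeed, its right sides sum to zero and are equal at the reference indices.

\subsection{Structure of one slot}
We omit the slot index here. A \emph{transfer of amount $\alpha>0$ from $i$ to $j$} is a change of action that changes $x$ by $\alpha(\mathbf 1_j-\mathbf 1_i)$. Here $\mathbf 1_k\in\mathbb R^N$ is the $k$th unit vector, or zero if $k$ is a reference index. Such a transfer changes $\pi\cdot x$ by $\alpha(\pi_j-\pi_i)$.

\begin{lemma}\label{lem:moves}
For any actions $a,a'$, the difference $a'-a$ is a finite sum of moves with the following properties.

(a) Each move either leaves $x$ unchanged or is a transfer. The amounts of the transfers total at most $2N\Emax$.

(b) Adding any set $J$ of the moves to $a$ gives an action $a_J$, and $D(a_J)+D(a_{J^c})\le D(a)+D(a')$.

(c) Adding one of the transfers, of amount $\alpha$, to $a$ changes $D$ by at most $L\alpha$.
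\end{lemma}
\begin{proof}
The difference $f'-f$ is a circulation. By flow decomposition \cite{amo}, it is a sum of flows on simple cycles, each of which agrees in sign with $f'-f$ on every arc that it uses. A cycle that avoids the sink leaves $x$ unchanged. A cycle through the sink raises one processing flow and lowers another, so it is a transfer. Each change $y_i'-y_i\ne0$ is one more move, a transfer between $i$ and a reference index. The amounts total $\frac12\|\omega'-\omega\|_1+\|y'-y\|_1\le2N\Emax$.

By sign agreement, $a_J$ and $a_{J^c}$ lie coordinatewise between $a$ and $a'$, so they are actions. They also sum to $a+a'$. Convexity on each arc now gives (b), and the definition of $L$ gives (c).
\end{proof}

For $p\ge0$, define the dual function and the \emph{reduced cost}
\[
g(p)=\min_{f\in\mathcal F}\{D(f)+p\cdot e(f)\},\qquad c(a;p)=D(a)+p\cdot x(a)-g(p).
\]
Equivalently,
\begin{equation}\label{eq:reduced}
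c(a;p)=\max_{f\in\mathcal F}\big\{D(a)-D(f)+p\cdot(x(a)-e(f))\big\}.
\end{equation}
So $c\ge0$, and $c(a;\cdot)$ is convex and $2\Emax$-Lipschitz in the $\ell_1$ norm.

\begin{lemma}\label{lem:gaps}
(a) Let $a$ minimize $D+\pi\cdot x$ over all actions. Let $S$ be a nonempty proper subset of $\{1,\dots,n\}$ with $\pi_i-\pi_j>L$ for all $i\in S$ and $j\notin S$. Then $x(a)[S]\le x(a')[S]$ for every action $a'$.

(b) For $p,p'\ge0$ and every action $a$,
\[
0\le\Pi(p)\le p,\qquad c(a;\Pi(p))\le c(a;p),\qquad \|\Pi(p)-\Pi(p')\|_\infty\le\|p-p'\|_1.
\]
\end{lemma}
\begin{proof}
(a) The reference indices have equal prices, so they all lie on one side of the cut. If $x(a')[S]<x(a)[S]$, some move of Lemma \ref{lem:moves} is therefore a transfer from an $i\in S$ to a $j\notin S$. That move alone changes the objective by at most $\alpha(L-\pi_i+\pi_j)<0$, a contradiction.

(b) The first claim is immediate. For the second, shorten the gaps one at a time. Let $S\subseteq\mathcal N$ be the set of SBSs above a gap longer than $L$. Let $\hat p=p-s\sum_{i\in S}\mathbf 1_i$, where $s>0$ leaves that gap longer than $L$. If $\hat f$ attains $g(\hat p)$, then $(\hat f,0)$ minimizes $D+\hat p\cdot x$. By \eqref{eq:reduced} and part (a),
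\[
c(a;p)\ge c(a;\hat p)+s\,(x(a)-e(\hat f))[S]\ge c(a;\hat p).
\]
By continuity this also holds when the gap is shortened to exactly $L$.

Finally, each coordinate of $\Pi$ is continuous and piecewise linear. Every $p_j$ enters at most two consecutive gaps, with opposite signs, so all partial derivatives lie in $[-1,1]$.
\end{proof}

\subsection{Stability of the price differences}
\begin{lemma}\label{lem:stable}
If $\psi=\nabla\Phi(z)$ and $\psi'=\nabla\Phi(z')$, then for all $i,j\le n$,
\[
|\gamma(\psi_i'-\psi_j')-\gamma(\psi_i-\psi_j)|\le\|z'-z\|_\infty/W.
\]
\end{lemma}
\begin{proof}
Put $d=z'-z$ and follow $\psi(s)=\nabla\Phi(z+sd)$ for $s\in[0,1]$. At a fixed $s$, let
\[
\rho_{ij}=\eta+|\psi_i(s)-\psi_j(s)|,\qquad I_{ij}=\frac{d}{ds}\gamma(\psi_i(s)-\psi_j(s))=\frac{\dot\psi_i-\dot\psi_j}{\rho_{ij}}.
\]
The array $I$ is antisymmetric, and \eqref{eq:grad} gives $W\sum_kI_{ik}=d_i$ for all $i\le n$.

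Choose $i\ne j$ for which $I_{ij}$ equals $I_{\max}=\max_{k,l}|I_{kl}|$. For every $k$ we have $|\rho_{ik}-\rho_{jk}|\le\rho_{ij}$, and hence
\begin{align*}
I_{\max}\rho_{ij}=I_{ik}\rho_{ik}-I_{jk}\rho_{jk}
&=(I_{ik}-I_{jk})\rho_{ik}+I_{jk}(\rho_{ik}-\rho_{jk})\\
&\le(I_{ik}-I_{jk})\rho_{ik}+I_{\max}\rho_{ij}.
\end{align*}
Thus $I_{ik}-I_{jk}\ge0$ for every $k$. This difference equals $I_{\max}$ for $k=i$ and for $k=j$. Summing over $k$ gives $2WI_{\max}\le d_i-d_j\le2\|d\|_\infty$. Integrating over $s$ proves the lemma.
\end{proof}

\subsection{The deficit bound}
Fix a schedule $(f_*^t)$ that attains $\Dopt_T(R)$, and let $r(t)\in[0,R]^N$ be its deficits. Complete its flows to actions $a_*^t$ by the write-offs $\max\{-r_i(t)-e_i^t(f_*^t),0\}\le\Emax$. With $x_*^t=x^t(a_*^t)$, we get $r(t+1)=r(t)+x_*^t$. Define
\[
w(t)=z(t)-r(t),\qquad\text{so that}\qquad w(0)=0,\quad w(t+1)-w(t)=x^t-x_*^t.
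\]
Since \textbf{P2} is convex and $\Phi$ is differentiable,
\begin{equation}\label{eq:opt}
a^t\text{ minimizes }D^t(a)+(p(t)+\psi)\cdot x^t(a),\qquad\text{where }\psi=\nabla\Phi(z(t+1)).
\end{equation}

\begin{lemma}\label{lem:cuts}
For all $t\le T$ and $S\subseteq\{1,\dots,n\}$, we have $w(t)[S]\le A|S|(n-|S|)$.
\end{lemma}
\begin{proof}
Suppose that the claim first fails at time $t+1$. Write $w,z$ for the vectors at that time, and let $\psi=\nabla\Phi(z)$. Choose $S$ to maximize $w[S]-A|S|(n-|S|)$. The maximum is positive, so $S$ is nonempty and proper. Put $L'=(N+1)L$. It suffices to show that
\begin{equation}\label{eq:sep}
\psi_i-\psi_j>L'\qquad\text{for all }i\in S,\ j\notin S.
\end{equation}
Indeed, $p(t)\in[0,NL]^N$, so \eqref{eq:sep}, \eqref{eq:opt} and Lemma \ref{lem:gaps}(a) give $w(t+1)[S]\le w(t)[S]$. This contradicts the choice of $t$.

Take nonempty sets $I\subseteq S$ and $J\subseteq S^c$. Comparing $S$ with $S\setminus I$ and with $S\cup J$ gives
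\[
w[I]\ge A|I|(n-2|S|+|I|),\qquad w[J]\le A|J|(n-2|S|-|J|).
\]
Therefore
\begin{equation}\label{eq:spread}
\frac{w[I]}{|I|}-\frac{w[J]}{|J|}\ge A(|I|+|J|).
\end{equation}
By \eqref{eq:grad}, $z_k=Z(\psi_k)$ for the increasing function $Z(u)=W\sum_l\gamma(u-\psi_l)$. For $i\in S$ and $j\notin S$, \eqref{eq:spread} yields $z_i-z_j\ge2A-2R>0$, so $\psi_i>\psi_j$.

Suppose that some such pair has $\psi_i-\psi_j\le L'$. Let $d_k=|\psi_k-\psi_j|$ and $m(\rho)=|\{k\le n:d_k\le\rho\}|$. Choose $\rho\ge L'$ to maximize $m(\rho)/\rho$, and write $m=m(\rho)$. Since $m(L')\ge2$, we have $m\ge2$ and $\rho\le mL'/2\le NL'$. The $m$ indices with $d_k\le\rho$ meet both $S$ and $S^c$. Applying \eqref{eq:spread} to these two parts gives
\begin{equation}\label{eq:ball}
Am\le Z(\psi_j+\rho)-Z(\psi_j-\rho)+2R
=W\sum_{k=1}^n\int_{-\rho}^{\rho}\frac{du}{\eta+|u+\psi_j-\psi_k|}+2R.
\end{equation}

By the choice of $\rho$, at most $2m$ indices have $d_k\le2\rho$. Each of their integrals is at most $2\ln(1+NL'/\eta)$. Now let $k$ have rank $\nu$ in increasing order of $d_k$, and suppose that $d_k>2\rho$. Then $3\le\nu\le m(d_k)\le md_k/\rho$, so its integral is at most
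\[
\frac{2\rho}{d_k-\rho}\le\frac{4\rho}{d_k}\le\frac{4m}{\nu}.
\]
As $\sum_{\nu=3}^{2N}1/\nu\le\ln N$, the integrals total at most $4m\ell$. Then \eqref{eq:ball} gives $Am\le4Wm\ell+2R<Am$. This contradiction proves \eqref{eq:sep}.
\end{proof}

Applying the lemma to singletons and their complements gives $\|w(t)\|_\infty\le(2N-1)A$. Since $R\le A$,
\begin{equation}\label{eq:bounded}
\|w(t)\|_\infty\le Q/2,\qquad\|z(t)\|_\infty\le Q/2\qquad(t\le T).
\end{equation}
Write-offs are nonnegative, so $q_i(t)\le\max_{s\le t}(z_i(t)-z_i(s))\le Q$. This proves \eqref{eq:deficit}.

\subsection{The delay bound}
Let $g_t$ and $c_t$ denote the dual function and the reduced cost of slot $t$.

\begin{lemma}\label{lem:drift}
For $t<T$,
\[
\Phi(w(t+1))-\Phi(w(t))\le e^{\zeta}c_t(a_*^t;p(t))-e^{-\zeta}c_t(a^t;p(t))+2N\Emax\eta(e^\zeta-1).
\]
\end{lemma}
\begin{proof}
Write $c=c_t(\cdot\,;p(t))$, $a=a^t$ and $a_*=a_*^t$. Let $\psi=\nabla\Phi(z(t+1))$ and $\psi'=\nabla\Phi(w(t+1))$. By convexity, the drift is at most $-\psi'\cdot(x_*^t-x^t)$.

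Decompose $a_*-a$ by Lemma \ref{lem:moves}. Let $J$ be the set of moves that decrease $\psi\cdot x$. Let $P_-$ be their total decrease, and $P_+$ the total increase due to the other moves. By \eqref{eq:opt}, $a$ minimizes $c+\psi\cdot x$. Comparing it with $a_*$ gives
\begin{equation}\label{eq:plus}
P_+-P_-\ge c(a)-c(a_*).
\end{equation}
Since $c-D$ is affine, Lemma \ref{lem:moves}(b) holds for $c$ too. Comparing $a$ with $a_J$ and using $c\ge0$ gives
\begin{equation}\label{eq:minus}
P_-\le c(a_J)-c(a)\le c(a_*)-c(a_{J^c})\le c(a_*).
\end{equation}

By Lemma \ref{lem:stable} and $R/W=\zeta$, we have $\psi_j'-\psi_i'\ge F(\psi_j-\psi_i)$, where $F(u)=\gamma^{-1}(\gamma(u)-\zeta)$. Here $F(0)=-\eta(e^\zeta-1)$ and
\[
F'(u)=\frac{\eta+|F(u)|}{\eta+|u|}=e^{|\gamma(u)-\zeta|-|\gamma(u)|}\in[e^{-\zeta},e^\zeta].
\]
So $F(u)-F(0)$ is at least $e^{-\zeta}u$ for $u\ge0$, and at least $e^\zeta u$ for $u<0$. Summing over the transfers,
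\[
\psi'\cdot(x_*^t-x^t)\ge e^{-\zeta}P_+-e^\zeta P_--2N\Emax\eta(e^\zeta-1).
\]
Finally, \eqref{eq:plus} and \eqref{eq:minus} give
\[
e^{-\zeta}P_+-e^\zeta P_-=e^{-\zeta}(P_+-P_-)-(e^\zeta-e^{-\zeta})P_-\ge e^{-\zeta}c(a)-e^\zeta c(a_*).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:price}
Let $G=T(\bar D_T-\Dopt_T(B))$ and $M=\sum_{t<T}\|p(t+1)-p(t)\|_1$. Then
\[
M\le N^2G/\Lambda,\qquad\sum_{t<T}c_t(a^t;p(t))\le G+2\Emax M.
\]
\end{lemma}
\begin{proof}
Consider a feasible point of \eqref{eq:U} with $t=T$ and $v\in\mathcal K$. On any interval, the net energy of its schedule is at most the increment of $z$ plus the increment of the offset. By \eqref{eq:bounded}, its peak deficit is at most $Q+2\Lambda=B$. Moreover, a feasible point ending in $\mathcal K$ can be extended by HOPE's next flow with the same offset. Hence
\[
0=U_0\le U_1\le\dots\le U_T\le G\qquad\text{on }\mathcal K.
\]

By compactness, $U_t$ is upper semicontinuous. Being concave and finite on $\mathcal K$, it is absolutely continuous along each segment in $\mathcal K$. Integrating along coordinate $i$ shows that $2\Lambda\bar p_i(t)$ is the average of $U_t$ on the face $v_i=\Lambda$ minus its average on the face $v_i=-\Lambda$. Both averages are nondecreasing in $t$ and lie in $[0,G]$. Thus $\sum_{t<T}|\bar p_i(t+1)-\bar p_i(t)|\le G/\Lambda$ for each $i$. Lemma \ref{lem:gaps}(b) now gives the bound on $M$.

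Next let $v$ be an interior point of $\mathcal K$ at which $U_{t+1}$ has a gradient $\pi$. Almost every $v$ qualifies. For any $f\in\mathcal F^t$, appending $f$ to an optimizer for $U_t(v)$ and then using concavity gives
\[
U_t(v)+D^t(a^t)-D^t(f)\le U_{t+1}\big(v+e^t(f)-x^t\big)\le U_{t+1}(v)+\pi\cdot(e^t(f)-x^t).
\]
By \eqref{eq:reduced}, this means $c_t(a^t;\pi)\le U_{t+1}(v)-U_t(v)$. Lemma \ref{lem:gaps}(b) and Jensen's inequality yield
\[
c_t(a^t;p(t+1))\le c_t(a^t;\bar p(t+1))\le\avg_{\mathcal K}\,(U_{t+1}-U_t).
\]
The right sides sum to at most $G$. Replacing $p(t+1)$ by $p(t)$ adds at most $2\Emax M$ in total.
\end{proof}

We can now finish. Sum Lemma \ref{lem:drift} over $t<T$, use $\Phi(w(T))\ge0=\Phi(w(0))$, and multiply by $e^{-\zeta}$. Since $e^{-2\zeta}\ge1-2\zeta$ and $2N\Emax\eta(1-e^{-\zeta})\le1/(2V)$, we obtain
\begin{equation}\label{eq:sum}
\sum_{t<T}\big[c_t(a^t;p(t))-c_t(a_*^t;p(t))\big]\le2\zeta\sum_{t<T}c_t(a^t;p(t))+\frac{T}{2V}.
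\end{equation}
The left side equals $T(\bar D_T-\Dopt_T(R))$ plus
\[
\sum_{t<T}p(t)\cdot(w(t+1)-w(t))=\sum_{t=1}^{T-1}(p(t)-p(t-1))\cdot(w(T)-w(t))\ge-QM,
\]
where we used $p(0)=0$ and \eqref{eq:bounded}. The choice of $\Lambda$ gives $N^2(Q+4\zeta\Emax)/\Lambda=2\zeta$. So \eqref{eq:sum} and Lemma \ref{lem:price} imply
\[
T(\bar D_T-\Dopt_T(R))\le2\zeta G+(Q+4\zeta\Emax)M+\frac T{2V}\le\frac\delta2G+\frac T{2V}.
\]
Substituting the definition of $G$,
\[
\Big(1-\frac\delta2\Big)\big(\bar D_T-\Dopt_T(R)\big)\le\frac\delta2\big[\Dopt_T(R)-\Dopt_T(B)\big]+\frac1{2V}.
\]
The right side is nonnegative and $1-\delta/2\ge1/2$. This proves \eqref{eq:delay}.\hfill$\square$

\section{Proofs of Corollaries \ref{cor:epochs} and \ref{cor:iid}}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:epochs}]
Any window of slots consists of whole intervals, on which the concatenated schedule has nonpositive net energy, and at most two partial intervals. That schedule therefore has peak deficit at most $R$, so $\Dopt_T(R)\le D^*$.

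Fix an interval $I$, with optimal flows $f_*^t$ and total delay $D_I^*$. The feasible flows form a compact convex set, so the minimax theorem gives $D_I^*=\sup_{p\ge0}\sum_{t\in I}g_t(p)$. Lemma \ref{lem:gaps}(b), applied to the actions $(f_*^t,0)$, gives
\[
\sum_{t\in I}g_t(\Pi(p))\ge\sum_{t\in I}g_t(p)+(\Pi(p)-p)\cdot\sum_{t\in I}e^t(f_*^t)\ge\sum_{t\in I}g_t(p).
\]
Hence the supremum may be restricted to $[0,NL]^N$. For $p$ in this box, a schedule with peak deficit at most $B$ has total delay at least $\sum_{t\in I}g_t(p)-N^2LB$ on $I$. Summing over the intervals gives $\Dopt_T(B)\ge D^*-mN^2LB/T$. Insert both bounds in \eqref{eq:delay}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
The policy works in cycles. It runs a fresh copy of HOPE for a frame of $K$ slots. It then recovers, choosing flows that minimize $q(t)\cdot e^t(f)$ for as long as $\|q(t)\|_2>N\Emax^2/\epsilon$.

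Consider one frame, and let $D'$ be the average delay of the assumed policy on its input. Let $\mathcal G$ be the event that this policy has peak deficit at most $R$. Let $D''$ be the average delay of a schedule that attains $\Dopt_K(B)$ on $\mathcal G$ and is arbitrary elsewhere. By Theorem \ref{thm:main}, the expected average delay of the frame is at most
\[
(1+\delta)\mathbb E\{D'\}-\delta\,\mathbb E\{D''\}+1/V+2D^{\max}_{\mathrm{sys}}/K.
\]
The second schedule has expected net energy at most $(B+\Emax)/K$ per slot at each SBS. It induces a stationary randomized policy with the same means: place the observed slot at a uniformly random position and simulate the other $K-1$ slots. Mixing this with the policy of surplus $\epsilon$ shows that
\[
\mathbb E\{D''\}\ge\Dopt_{\mathrm{sys}}-\frac{D^{\max}_{\mathrm{sys}}(B+\Emax)}{\epsilon K}.
\]
As $K\ge BV$ and $B\ge\Emax$, the frame meets the claimed delay bound.

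During a frame, each deficit exceeds its initial value by at most $Q$ on $\mathcal G$, and by at most $K\Emax$ otherwise. So $\|q\|_2$ has mean $O(Q+1)$ and second moment $O(Q^2+K)$ throughout the frame. During recovery,
\[
\mathbb E\{\|q(t+1)\|_2^2\mid\text{past}\}\le\|q(t)\|_2^2-2\epsilon\|q(t)\|_2+N\Emax^2\le\|q(t)\|_2^2-\epsilon\|q(t)\|_2.
\]
By Jensen's inequality, $\|q\|_2$ then has drift at most $-\epsilon/2$. Summing the two drift bounds up to the end of recovery shows that it lasts $O(Q+1)$ slots in expectation, and that the expected sum of $\|q\|_2$ over it is $O(Q^2+K)$.

All these bounds hold conditionally on the history before the cycle. At most $T/K+1$ cycles start before time $T$, and truncating the last frame changes the total delay by $O(K)$. Sum over the cycles, divide by $T$, and use $Q\le B\le K/V$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
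We build the input in rounds, together with a \emph{comparison schedule} of peak deficit at most $R$. The policy is deterministic, so the construction defines one fixed sequence. Put
\[
m=\lceil R\sqrt V\rceil,\qquad\sigma=\frac R{2m},\qquad b=\frac R{32\delta},\qquad v_0=\frac b4\ln V,\qquad h(v)=\frac{14b}{\delta\sqrt V}\cosh\frac vb.
\]
On $|v|\le v_0+R/2$, both $h$ and $|h'|$ are $O(V^{-1/4})$. Take $V$ so large that $|h'|\le1/4$ there and $\sigma\le0.1$. Let $h_{\max}=h(v_0+R/2)$.

\subsection{One round}
A round is specified by two SBSs $i,j$ and a slope $s\in[-\frac12,\frac12]$. Let $\phi=1-(2-s)^{-1/2}\in[0.18,0.37]$.

In an \emph{offer slot}, only SBS $i$ receives tasks, at rate $\phi$. The transmission energies are $3-\phi$ at $i$, $3-\sigma$ at $j$, and $3$ elsewhere. Sending tasks around the LAN back to $i$ only adds delay, so the only choice is the amount $u\in[0,\sigma]$ offloaded from $i$ to $j$. Up to a constant, the delay is
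\[
d(u)=\frac{\phi-u}{1-\phi+u}+\frac{2u}{1-u}.
\]
We have $d'(0)=s$ and $0\le d''\le2/0.63^3+4/0.9^3<14$. Hence
\begin{equation}\label{eq:linear}
0\le d(u)-d(0)-su\le7\sigma^2.
\end{equation}
Each offer slot is followed by a slot without tasks, with transmission energy $1+\sigma/2$ at $i$ and $j$ and $1$ elsewhere. Over the two slots, the net energy is $\sigma/2-u$ at $i$, the opposite at $j$, and zero elsewhere.

The round begins with $m$ such pairs of slots, in which the policy offloads a total $Y\in[0,R/2]$. The comparison schedule offloads $Y'=0$ if $Y\ge R/4$, and $Y'=R/2$ otherwise. The round ends with $m$ slots without tasks. Their net energy is $(Y'-R/4)/m=\pm\sigma/2$ at $i$, the opposite at $j$, and zero elsewhere.

The cumulative net energy of the comparison schedule returns to zero after each round and always lies in $[-R/4,R/4+1]^N$. Its peak deficit is thus at most $R/2+1\le R$.

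Let $X$ be the policy's cumulative net energy at the end of a round. A round changes $X_i$ by $\Delta=Y'-Y$ and $X_j$ by $-\Delta$, where $R/4\le|\Delta|\le R/2$. We have $\sum_kX_k=0$ and $X_k\le Q'$, so $\|X\|_\infty\le NQ'$.

\subsection{The score of a round}
The construction maintains a center $\xi\in\mathbb R^N$ and a vector $p$ with $\|p\|_\infty\le1/8$, both initially zero. At the start of a round on $(i,j)$, it sets
\[
v=\tfrac12\big[(X_i-\xi_i)-(X_j-\xi_j)\big],\qquad s=p_i-p_j+h'(v).
\]
Rounds are played only when $|v|\le v_0$, so $|s|\le1/2$. The round changes $v$ by $\Delta$.

Let $C$, $C'$ and $C''$ be the sums of $D^t+p\cdot e^t$ over the round for the policy, the comparison schedule and an arbitrary third schedule. By \eqref{eq:linear}, each is a common constant, plus $h'(v)$ times the amount offloaded, plus an error in $[0,3.5R\sigma]$. The \emph{score} $\Sigma=C-C'-\delta(C'-C'')$ therefore satisfies
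\[
\Sigma\ge-h'(v)\Delta-\delta h'(v)(Y'-Y'')-7R\sigma,
\]
where $Y''\in[0,R/2]$ is the amount offloaded by the third schedule. Taylor's theorem and $\Delta^2\ge R^2/16$ give
\[
h(v+\Delta)-h(v)-h'(v)\Delta\ge\frac{14R}{\sqrt V}\min_{0\le\theta\le1}\cosh\frac{v+\theta\Delta}{b}.
\]

If $v\Delta<0$, the choice of $Y'$ makes $h'(v)(Y'-Y'')\le0$. If $v\Delta\ge0$, the minimum above is $\cosh(v/b)$, while $\delta h'(v)(Y'-Y'')\le7RV^{-1/2}\cosh(v/b)$. Since $7R\sigma\le3.5R/\sqrt V$, in both cases
\begin{equation}\label{eq:score}
\Sigma+h(v+\Delta)-h(v)\ge\frac{3.5R}{\sqrt V}\ge\frac{1.1}{V}\cdot3m
\end{equation}
for large $V$. Note that $3m$ is the length of a round.

\subsection{The bound on $Q'$}
A \emph{phase} picks a pair with $|v|\le v_0/2$ and plays rounds on it until $|v|>v_0$. A completed phase increases $\|X-\xi\|_2^2$ by at least $\frac32v_0^2$. Within a phase, the increments of $h$ telescope to at most $h_{\max}$. A \emph{stage} keeps $\xi$ and $p$ fixed and plays phases until all coordinates of $X-\xi$ are more than $v_0$ apart.

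In the first stage, $p=\xi=0$. Since $X$ is bounded, the stage has finitely many phases. Suppose that its last phase never ends. Let $T$ be the end of a round, and let the third schedule attain $\Dopt_T(B')$. Write $D_T'\ge\Dopt_T(R)$ for the average delay of the comparison schedule. Summing \eqref{eq:score} gives
\begin{equation}\label{eq:violate}
\bar D_T-D_T'-\delta\big[D_T'-\Dopt_T(B')\big]\ge\frac{1.1}{V}-O(1/T),
\end{equation}
which contradicts \eqref{eq:delay} as $T\to\infty$.

So the first stage ends. The coordinates of $X$ then sum to zero and are more than $v_0$ apart. Therefore $Q'\ge\max_kX_k\ge(N-1)v_0/2$, which is the first claim.

\subsection{The bound on $B'$}
Suppose that $B'<Nv_0/(20\delta)$. Put $\bar X=N^2v_0/\delta$, so that $\|X\|_\infty\le NQ'\le\bar X$. After every stage, update
\[
\xi_k\leftarrow\xi_k+\frac{v_0}{5}\sgn(X_k-\xi_k)\quad(k\in\mathcal N),\qquad p\leftarrow\frac{\xi}{16\bar X}.
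\]
Each $\xi_k$ steps toward $X_k$, so $\|\xi\|_\infty\le2\bar X$ and $\|p\|_\infty\le1/8$. A nonzero change of a price has size $\varepsilon=\delta/(80N^2)$. A stage may contain no round. However, repeated updates with $X$ fixed bring $\|X-\xi\|_\infty$ down to at most $v_0/5$, so infinitely many rounds are played. Since $\|X-\xi\|_2^2\le9N\bar X^2$, a stage has at most $6N^5/\delta^2$ completed phases.

Let $T$ be the end of a round, and let $K$ be the number of updates before it. Write $d_l$ for the price change at update $l$. Let $X_l$ and $\xi_l$ denote the vectors $X$ and $\xi$ just before that update. Let $X_l''$ be the cumulative net energy, at the same moment, of a schedule attaining $\Dopt_T(B')$. Its coordinates sum to zero and are at most $B'$, so $\|X_l''\|_1\le2NB'$. The corresponding vector of the comparison schedule is zero. Summing the terms $p\cdot e^t$ by parts shows that $T$ times the left side of \eqref{eq:violate} equals
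\begin{equation}\label{eq:parts}
\sum_{\text{rounds}}\Sigma+\sum_{l=1}^Kd_l\cdot X_l+\delta\sum_{l=1}^Kd_l\cdot X_l''+O(1),
\end{equation}
where the last term is bounded independently of $T$.

At the end of a stage, the separation of the coordinates gives
\[
d_l\cdot(X_l-\xi_l)=\varepsilon\|X_l-\xi_l\|_1\ge\varepsilon v_0\lfloor N^2/4\rfloor\ge\varepsilon N^2v_0/5.
\]
Telescoping $\|\xi\|_2^2$, which starts at zero, gives
\[
\sum_ld_l\cdot\xi_l\ge-\frac{KN(v_0/5)^2}{32\bar X}=-\frac{K\varepsilon Nv_0}{10}\ge-\frac{K\varepsilon N^2v_0}{20}.
\]
Also, $\delta\,d_l\cdot X_l''\ge-2\delta\varepsilon NB'\ge-\varepsilon N^2v_0/10$. The two sums over $l$ in \eqref{eq:parts} thus total at least $K\varepsilon N^2v_0/20=K\delta v_0/1600$.

By \eqref{eq:score}, the scores total at least
\[
\frac{1.1\,T}{V}-(K+1)\Big(\frac{6N^5}{\delta^2}+1\Big)h_{\max}.
\]
As $V\to\infty$, we have $h_{\max}\to0$ and $v_0\to\infty$. For large $V$, the overall coefficient of $K$ is therefore positive, and \eqref{eq:violate} holds again. This contradicts \eqref{eq:delay}. Hence $B'\ge Nv_0/(20\delta)$, which is the second claim.\hfill$\square$

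\end{document}
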